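# A Second Order Chain Rule for a Composite Function at Almost Every Subgradient

Claude

*Autonomous unpublished manuscript*

Let \(f=g\circ F\), where \(F\) is a \(C^2\)-map from \(\mathbb R^n\) into a separable Banach space and \(g\) is any proper lower semicontinuous convex function. Consider the points of the graph of \(\partial f\) at which Robinson's condition holds. We prove that at almost all of them, and for every Lagrange multiplier, the second order epi-derivative of \(f\) is the Hessian term of the Lagrangian plus the parabolic curvature term of \(g\). In particular, every proper lower semicontinuous convex function on \(\mathbb R^n\) is parabolically regular at almost every point of the graph of its subdifferential. For the max-function this gives an integral formula, valid almost everywhere, in which Kawasaki's envelope term is computed along a suitable sequence of steps. An example shows that the sequence cannot be dispensed with.

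## 1. INTRODUCTION

Let \(F\) be a \(C^2\)-map from an open subset of \(\mathbb R^n\) into a separable Banach space \(Y\), and let \(g\) be a proper l.s.c. convex function on \(Y\). We study
\[
f(x)=g(F(x)).
\]
Nonlinear, semidefinite and semi-infinite programs with smooth data all amount to minimizing such a function. Quadratic growth of \(f-\langle x^*,\cdot\rangle\) at \(x\) is equivalent to positivity, for \(h\ne0\), of the lower second order epi-derivative
\[
f''_-(x,x^*;h)=\liminf_{t\to+0,\ h'\to h}t^{-2}\big[f(x+th')-f(x)-t\langle x^*,h'\rangle\big]. \tag{1.1}
\]
When these quotients epi-converge, \(f\) is called twice epi-differentiable and we write \(f''\).

Ioffe [10] proved, under a regularity condition, that only the second order Taylor polynomial of \(F\) matters in (1.1). He also explained why his formula is not a chain rule: the limit in \(h'\) cannot be separated from \(g\). A chain rule should involve a characteristic of \(g\) alone. The natural candidate, which originates in the necessary conditions of Kawasaki [11] and Cominetti [4], is the *curvature term* at \(y=F(x)\):
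\[
\sigma(y^*;v)=\inf_{\xi\in Y}\ \liminf_{t\to+0,\ \xi'\to\xi}t^{-2}\big[g(y+tv+t^2\xi')-g(y)-\langle y^*,tv+t^2\xi'\rangle\big].
\]
One would like to have
\[
f''(x,x^*;h)=\max_{y^*}\Big[\tfrac12\langle y^*,F''(x)(h,h)\rangle+\sigma(y^*;F'(x)h)\Big], \tag{1.2}
\]
the maximum being over the Lagrange multipliers.

The obstacle is that \(\sigma\) uses only parabolas, whereas (1.1) uses all curves tangent to \(h\). A function for which parabolas suffice is called *parabolically regular* [18, Definition 13.65]. This property has been verified class by class, for instance for piecewise linear-quadratic functions [17] and for second order regular sets [2, 3]. It is the principal hypothesis of the chain rules in [13, 14]; see [6] for recent work on spectral functions. It can fail even for polynomial data, as the example in Section 2 shows.

We prove that **for almost every subgradient, (1.2) holds with no structural assumption on \(g\), and every multiplier attains the maximum.** Robinson's condition is assumed. The argument is finite dimensional in \(x\), and it makes no assertion about a prescribed pair \((x,x^*)\).

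Two generic properties were known before. By the form of Alexandrov's theorem due to Rockafellar [16], \(f''\) exists almost everywhere on the graph of \(\partial f\) and is a quadratic form on a subspace \(W\). By [8, 9], the critical cone \(K\supset W\) is almost everywhere a subspace too. Neither fact relates \(f''\) to \(\sigma\).

When \(W=K\), the point typically lies on a \(C^2\)-piece of the singular set [1], and curvature on such pieces is well understood [19]. This is the situation in the generic theories for nonlinear programs [20] and semi-algebraic problems [7]. For general \(g\), however, the case \(\{0\}\ne W\ne K\) can occur on a set of positive measure. In some directions the growth of \(f\) is then between linear and quadratic, as for the primitive of a Cantor function, and no such manifold is available. Most of our proof deals with this case.

Section 2 states the theorem and its corollaries. Section 3 gives the proof, which combines a covering argument from convex geometry with the Calderón–Zygmund inequality. Section 4 treats the max-function. There we obtain an almost everywhere version of the integral formula of [10], without the connectedness and limit hypotheses imposed in that paper. We also show that Kawasaki's original envelope term can give the wrong answer for a set of linear perturbations of positive measure.

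## 2. THE MAIN THEOREM: STATEMENT AND COROLLARIES

For \(x\in\operatorname{dom}f\) and \(x^*\in\mathbb R^n\) we write
\[
y=F(x),\qquad A=F'(x),\qquad w(h)=\tfrac12F''(x)(h,h),
\]
\[
\Omega=\{y^*\in\partial g(y):A^*y^*=x^*\},\qquad K=\{h:\ g'(y;Ah)\le\langle x^*,h\rangle\},
\]
where \(g'(y;\cdot)\) is the support function of \(\partial g(y)\). Robinson's condition is

**(R)** \(\quad 0\in\operatorname{int}\,(y+\operatorname{Im}A-\operatorname{dom}g)\).

It holds automatically if \(g\) is continuous at \(y\) or \(A\) is onto. We use it only through Robinson's stability theorem [3, Theorem 2.87], applied to the inclusion \((F(x'),\alpha)\in\operatorname{epi}g\). This gives a constant \(C\) such that, whenever \((x',y',g(y'))\) is close to \((x,y,g(y))\), there is an \(x''\) with
\[
|x''-x'|\le C\|F(x')-y'\|,\qquad f(x'')\le g(y')+C\|F(x')-y'\|. \tag{2.1}
\]

Let \(\Gamma\) be the set of pairs \((x,x^*)\) for which (R) holds and \(\Omega\neq\emptyset\). “Almost every” in \(\Gamma\) refers to \(n\)-dimensional Hausdorff measure in \(\mathbb R^{2n}\). Both projections of a null set are Lebesgue null. Hence a property valid almost everywhere in \(\Gamma\) holds, for Lebesgue almost every \(x^*\), at *all* \(x\) with \((x,x^*)\in\Gamma\).

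We abbreviate \(f''(x,x^*;h)\) to \(f''(h)\) and put
\[
g_t(h,\xi)=t^{-2}\big[g(y+tAh+t^2\xi)-g(y)-t\langle x^*,h\rangle\big].
\]
This function is convex in \((h,\xi)\), and
\[
g_t(h+tz,\xi)=g_t(h,\xi+Az)-\langle x^*,z\rangle,\qquad g_t(h,\xi)\ge\langle y^*,\xi\rangle\quad(y^*\in\Omega). \tag{2.2}
\]

**THEOREM 1.** *Every sequence of positive numbers tending to zero has a subsequence \(\{t_k\}\) such that the following holds for almost every \((x,x^*)\in\Gamma\).*

(a) *\(K\) is a subspace and \(f\) is twice epi-differentiable. The function \(f''\) is a quadratic form on a subspace \(W\subset K\) and equals \(+\infty\) outside \(W\).*

(b) *For every \(h\in\mathbb R^n\) and every \(y^*\in\Omega\),*
\[
f''(h)=\langle y^*,w(h)\rangle+\sigma(y^*;Ah).
\]

(c) *There is a quadratic map \(z:W\to K^\perp\) such that, for every \(h\in W\), the functions \(g_{t_k}(h,\cdot)\) epi-converge on \(Y\) to*
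\[
\xi\mapsto f''(h)+\langle x^*,z(h)\rangle+g'\big(y;\xi-w(h)-Az(h)\big). \tag{2.3}
\]
*They also converge pointwise if \(g\) is continuous at \(y\). If \(h\notin W\), then \(g_t(h,\xi)\to+\infty\) as \(t\to+0\), uniformly for bounded \(\xi\).*

(d) *If \(W=K\), the convergence to (2.3) takes place as \(t\to+0\), and not only along \(\{t_k\}\).*

Part (a) is essentially known, as explained above. Part (b) does not involve the sequence. The sequence in (c) is the same for all points, and Theorem 3 will show that it is needed.

**Corollary 1.** *At almost every \((x,x^*)\in\Gamma\) the function \(f\) is parabolically regular: for all \(h\),*
\[
f''(h)=\min_z\ \liminf_{t\to+0,\ z'\to z}t^{-2}\big[f(x+th+t^2z')-f(x)-\langle x^*,th+t^2z'\rangle\big].
\]
*In particular, this holds for every proper l.s.c. convex function on \(\mathbb R^n\) at almost every point of the graph of its subdifferential.*

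**Proof.** By (1.1), each lower limit on the right is at least \(f''(h)\). Let \(h\in W\). By (c), there are \(\xi_k\to w(h)+Az(h)\) with
\[
g_{t_k}(h,\xi_k)\to f''(h)+\langle x^*,z(h)\rangle .
\]
The points \(y+t_kAh+t_k^2\xi_k\) and \(F(x+t_kh+t_k^2z(h))\) differ by \(o(t_k^2)\). Hence (2.1) shows that the lower limit for \(z=z(h)\) is at most \(f''(h)\). For the last assertion take \(F\) to be the identity. ∎

**Corollary 2.** *For Lebesgue almost every \(x^*\), every \(x\) with \((x,x^*)\in\Gamma\), and any one multiplier \(y^*\in\Omega\), the following are equivalent:*

(i) *\(x\) is a local minimizer of \(f-\langle x^*,\cdot\rangle\);*

(ii) *\(\langle y^*,w(h)\rangle+\sigma(y^*;Ah)\ge0\) for all \(h\in K\);*

(iii) *the inequality in (ii) is strict for all \(h\in K\setminus\{0\}\);*

(iv) *\(f-\langle x^*,\cdot\rangle\) grows at least quadratically near \(x\).*

**Proof.** Remark 1 in Section 3 shows that, for almost every \(x^*\), the form \(f''\) is nondegenerate on \(W\) at all the points in question. It is therefore nonnegative only if it is positive definite. Nonnegativity of \(f''\) is necessary for a local minimum, and positivity gives quadratic growth by compactness of the unit sphere. Now apply (b). ∎

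The expansion (2.3) has a simple geometric meaning. If \(g\) is the indicator of a closed convex set \(S\), it says that the sets \(t_k^{-2}(S-y-t_kAh)\) converge to a translate of the tangent cone to \(S\) at \(y\). This is how cone reducible sets behave [3].

**Example.** The exceptional set in Theorem 1 cannot be removed. Let \(Y=C[0,1]\), let \(g\) be the maximum functional, and let
\[
f(x_1,x_2)=\max_{0\le q\le1}\,(-q^4+x_1q^2-x_2q).
\]
Take \(x=x^*=0\) and \(h=(1,0)\). Then \(w=0\), and the only multiplier is the unit mass at \(0\). Since
\[
g_t(h,\xi)=\max_q\big[-q^4/t^2+q^2/t+\xi(q)\big]\to\tfrac14+\xi(0),
\]
the right side of (1.2) equals \(1/4\). On the other hand, \(f\ge0\), and \(f(t,t^{3/2})=0\) because \(tq-q^3\le t^{3/2}\). Thus \(f''_-(0,0;h)=0\).

## 3. PROOF OF THE THEOREM

We first work with the conjugate function. Let \(\varphi\) be a convex function on \(\mathbb R^n\) whose gradient \(x(p)=\nabla\varphi(p)\) is Lipschitz with constant \(1\). The derivative \(H(p)\) of \(x(\cdot)\) exists almost everywhere and is symmetric and positive semidefinite. Put
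\[
D(p',p)=\varphi(p')-\varphi(p)-\langle x(p),p'-p\rangle\ge0,
\]
\[
z_t(p;a)=t^{-2}\big[x(p+ta)-x(p)-tH(p)a\big].
\]
We denote Lebesgue measure by \(|E|\) and the ball of radius \(R\) about the origin by \(B_R\). Convergence in measure is understood on every ball.

The vectors \(z_t\) need not be bounded. The next lemma says that they nevertheless converge when tested against the directions in which \(\varphi\) is nearly affine.

**Basic Lemma.** *There are quadratic maps \(\zeta(p;\cdot):\mathbb R^n\to\mathbb R^n\), measurable in \(p\), such that for every \(a\)*
\[
\varepsilon_t(p;a):=\max\big\{|\langle b,z_t(p;a)-\zeta(p;a)\rangle|:\ |b|\le1,\ D(p+b,p)\le t^2\big\}
\]
*tends to zero in measure as \(t\to+0\).*

Three auxiliary lemmas are needed. For \(0\le t\le1\) set
\[
M_t(p)=\{b:\ |b|\le1,\ \varphi(p+b)+\varphi(p-b)-2\varphi(p)\le t^2\}.
\]
This is a symmetric compact convex set containing \(B_t\), and \(0\le D(\cdot,p)\le t^2\) on \(p+M_t(p)\). Its support function is denoted by \(\|\cdot\|_{t,p}\). The graph of \(M_t\) is closed, so the quantities built from it below are measurable.

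These sets are a version of the Macbeath regions used in [9]. Lemma 1 is their classical overlap property, and Lemma 2 is a quantitative form of the generic nondegeneracy in [8, 9]. In both lemmas \(t>0\) is fixed and \(M=M_t\).

**Lemma 1.** *If \(c-p\in\frac18M(p)\), then \(\frac14M(p)\subset M(c)\subset4M(p)\). Consequently, for \(0<\lambda\le\frac18\) and measurable \(G\ge0\),*
\[
16^{-n}\int_{B_R}G\ \le\ \int_{B_{R+1}}\Big(\frac1{|\lambda M(c)|}\int_{c+\lambda M(c)}G\Big)dc\ \le\ 16^n\int_{B_{R+2}}G. \tag{3.1}
\]

**Proof.** Suppose first that \(c-p\in\frac12M(p)\), and let \(b\in M(p)\). Then \(c\pm b/2\in p+M(p)\). The functions \(\varphi\) and \(D(\cdot,p)\) have the same second differences, so the second difference at \(c\) with step \(b/2\) is at most \(2t^2\). By convexity, \(b/4\in M(c)\).

If \(c-p\in\frac18M(p)\), it follows that \(p-c\in\frac12M(c)\), and we may interchange \(p\) and \(c\). This proves the inclusions.

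For fixed \(p\), the set of \(c\) with \(p\in c+\lambda M(c)\) therefore lies between \(p+\frac\lambda4M(p)\) and \(p+4\lambda M(p)\). On this set \(4^{-n}\le|M(c)|/|M(p)|\le4^n\). Fubini's theorem gives (3.1). ∎

**Lemma 2.** *Let \(N>48\), and let \(E_{t,N}\) be the set of \(p\in B_R\) for which there is a \(b\) with*
\[
|b|\le1,\qquad D(p+b,p)\le t^2,\qquad D(p-b/N,p)>t^2 .
\]
*Then \(|E_{t,N}|\le C/N\), where \(C\) depends only on \(n\) and \(R\).*

**Proof.** For each \(c\) consider the convex set
\[
S(c)=\{b'\in5M(c):\ D(c+b',c)\le3t^2\}\supset M(c)
\]
and its shell \(S'(c)=S(c)\setminus(1-48/N)S(c)\). We have
\[
|S'(c)|\le48n5^n|M(c)|/N. \tag{3.2}
\]

Take \(p\in E_{t,N}\), a corresponding \(b\), and \(c_0=p+b/2\). Then \(b/2\in M(c_0)\). We claim that
\[
p-c\in S'(c)\qquad\text{for all }c\in c_0+\tfrac18M(c_0). \tag{3.3}
\]
By Lemma 1, \(p-c\in5M(c)\) and \(b\in8M(c)\).

The affine function \(\ell=D(\cdot,c_0)-D(\cdot,c)\) is at most \(t^2\) on \(c_0+M(c_0)\), and \(\ell(c)\ge0\). If \(p'\) belongs to this set, so does \(p''=c-(p'-c)/2\). Hence \(\ell(p')=3\ell(c)-2\ell(p'')\ge-2t^2\), and so \(D(p',c)\le3t^2\). This applies to \(p'=p\) and to \(p'=p+b\). In particular, \(p-c\in S(c)\).

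The affine function \(m(s)=D(p+sb,c)-D(p+sb,p)\) satisfies \(m(0)\ge0\) and \(m(1)\le3t^2\). Thus \(m(-6/N)\ge-3t^2\). By convexity, \(D(p-6b/N,p)>6t^2\). It follows that \(D(p-6b/N,c)>3t^2\), that is, \(p-c-6b/N\notin S(c)\). Since \(-6b/N\in(48/N)S(c)\), this proves (3.3).

By (3.3) and Lemma 1, every \(p\in E_{t,N}\) satisfies
\[
\int_{B_{R+1}}\frac{\mathbf 1_{S'(c)}(p-c)}{|M(c)|}\,dc\ge32^{-n}.
\]
Integrate in \(p\) and use (3.2). ∎

**Lemma 3.** *Let \(\psi(s,r)\) be a \(C^{1,1}\)-function on \([-3,3]^2\) with \(\|\psi_{ss}\|_1\le\theta\) and \(\|\psi_{rr}\|_1\le\Lambda\). Put*
\[
\mathcal R\psi(s,r)=\psi_r(s+1,r)-\psi_r(s,r)-\psi_{sr}(s,r).
\]
*Then for \(0<\varepsilon\le1\)*
\[
\big|\{(s,r)\in[-1,1]^2:\ |\mathcal R\psi|>\varepsilon\}\big|\le C(\Lambda)\sqrt\theta/\varepsilon .
\]

**Proof.** We may assume \(0<\theta\le1\). For each \(r\), subtract from \(\psi(\cdot,r)\) its \(L^2\)-projection onto the affine functions of \(s\). This changes neither \(\psi_{ss}\) nor \(\mathcal R\psi\). Afterwards \(\|\psi_{rr}\|_1\le C\) and, by Poincaré's inequality, \(\|\psi\|_1+\|\psi_s\|_1\le C\theta\). Interpolation in \(r\) gives
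\[
\|\psi_r\|_1\le C\big(\|\psi\|_1+\|\psi\|_1^{1/2}\|\psi_{rr}\|_1^{1/2}\big)\le C\sqrt\theta .
\]
Chebyshev's inequality now takes care of the first two terms of \(\mathcal R\psi\).

Let \(u=\chi\psi\), where \(\chi\) is a smooth cutoff supported in \((-3,3)^2\) and equal to \(1\) on \([-2,2]^2\). Then \(\|u_{ss}\|_1\le C\theta\) and \(\|u_{rr}\|_1\le C\). The weak type Calderón–Zygmund inequality [21, Chapters II and III] states that
\[
|\{|u_{sr}|>\varepsilon\}|\le C\|u_{ss}+u_{rr}\|_1/\varepsilon
\]
for compactly supported \(C^{1,1}\)-functions. Applied to \(u(\lambda s,r/\lambda)\), it bounds the same measure by \(C(\lambda^2\theta+\lambda^{-2})/\varepsilon\). Take \(\lambda^2=\theta^{-1/2}\). ∎

**Proof of the Basic Lemma.** For \(0<\tau\le1\) put \(\delta=\tau/8\), and let \(H^\tau(p)\) be the matrix with entries
\[
\delta^{-2}\big[\varphi(p+\delta e_i+\delta e_j)-\varphi(p+\delta e_i)-\varphi(p+\delta e_j)+\varphi(p)\big].
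\]
Each entry is an average of translates of \(H_{ij}\), so \(H^\tau\to H\) in \(L^1_{\rm loc}\) as \(\tau\to0\). Fix \(a\), write \(z_t(p)=z_t(p;a)\), and set
\[
\kappa=\tfrac12\langle a,Ha\rangle,\qquad\kappa_\tau=\tfrac12\langle a,H^\tau a\rangle .
\]
Both \(\kappa_\tau\) and \(\nabla\kappa_\tau\) are Lipschitz. We shall prove that, for \(0<\varepsilon\le1\),
\[
\limsup_{t\to+0}\big|\{p\in B_R:\ \|z_t(p)-\nabla\kappa_\tau(p)\|_{t,p}>800n\varepsilon\}\big|\le\frac C\varepsilon\Big(\int_{B_{R+2}}|\kappa-\kappa_\tau|\Big)^{1/2}. \tag{3.4}
\]
Here \(C\) depends only on \(n,a,R\). Constants denoted \(C_\tau\) may also depend on \(\tau\).

Let \(t\) be so small that \(T=100(1+|a|)t\le\tau\). Fix \(c\), write \(M=M_T(c)\), and take \(b\in M/100\). Note that \(ta\in M/100\) as well. For \(p\in c+3M/100\) define
\[
\psi^p(s,r)=t^{-2}\varphi(p+sta+rb)-s^2\kappa_\tau(p+rb).
\]

For \(|s|\le3\) and \(|r|\le4\), the point \(p'=p+sta+rb\) lies in \(c+M/10\), where \(0\le D(\cdot,c)\le T^2\). After a shift of length at most \(2\delta\), it still lies in \(c+M_\tau(c)\), where \(0\le D(\cdot,c)\le\tau^2\). If a convex function on \([-4,4]\) has values in \([0,\eta]\), the integral of its second derivative over \([-3,3]\) is at most \(2\eta\). Applying this to each term of \(\psi^p\), we get
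\[
\|\psi^p_{rr}\|_1\le C .
\]

For almost all \((p,s,r)\),
\[
\psi^p_{ss}=2\kappa(p')-2\kappa_\tau(p+rb),\qquad
\mathcal R\psi^p=\langle b,\,z_t(p')-\nabla\kappa_\tau(p+rb)\rangle .
\]
Replacing \(p+rb\) by \(p'\) changes these expressions by at most \(C_\tau t\). Assume \(C_\tau t\le\varepsilon\), and put
\[
\theta(c)=C_\tau t+\frac1{|M/8|}\int_{c+M/8}|\kappa-\kappa_\tau| .
\]
The mean of \(\|\psi^p_{ss}\|_1\) over \(p\in c+3M/100\) is at most \(C\theta(c)\). For every \((s,r)\in[-1,1]^2\), the corresponding points \(p'\) cover \(c+M/100\). Integrating the conclusion of Lemma 3 in \(p\) and using Jensen's inequality, we obtain
\[
\big|\{p'\in c+M/100:\ |\langle b,z_t(p')-\nabla\kappa_\tau(p')\rangle|>2\varepsilon\}\big|\le C|M|\sqrt{\theta(c)}/\varepsilon. \tag{3.5}
\]

Choose \(b_1,\dots,b_n\in M/100\) with the largest possible determinant. By Cramer's rule, every element of \(M/100\) is a combination of them with coefficients in \([-1,1]\). For \(p'\in c+M/100\), Lemma 1 gives \(M_t(p')\subset M_T(p')\subset4M\).Applying (3.5) to each \(b_i\), we see that the proportion of \(c+M/100\) on which \(\|z_t-\nabla\kappa_\tau\|_{t,p'}>800n\varepsilon\) is at most \(C\sqrt{\theta(c)}/\varepsilon\). Integrate over \(c\in B_{R+1}\). The two inequalities in (3.1) and the Cauchy–Schwarz inequality give (3.4).

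It remains to define \(\zeta\). Let \(\Pi(p)\) be the orthogonal projection onto the span of \(M_0(p)\). On this span \(\|\cdot\|_{0,p}\) is a norm, and \(\|v\|_{t,p}\) decreases to \(\|v\|_{0,p}\) for every \(v\) as \(t\downarrow0\).

By (3.4), \(\|\nabla\kappa_\tau-\nabla\kappa_{\tau'}\|_{0,p}\to0\) in measure as \(\tau,\tau'\to0\). Hence \(\Pi\nabla\kappa_\tau\) has a limit in measure, \(\zeta(p;a)\). The approximants are quadratic in \(a\), so the limit can be chosen quadratic as well. Finally,
\[
\|z_t-\zeta\|_{t,p}\le\|z_t-\nabla\kappa_\tau\|_{t,p}+\|\nabla\kappa_\tau-\zeta\|_{t,p},
\]
and the limit of the last term as \(t\to0\) is at most \(|\Pi\nabla\kappa_\tau-\zeta|\). Letting first \(t\) and then \(\tau\) tend to zero, we find that \(\|z_t-\zeta\|_{t,p}\to0\) in measure.

If \(p\in B_R\setminus E_{t,N}\), every \(b\) occurring in the definition of \(\varepsilon_t\) satisfies \(b/(2N)\in M_t(p)\). Thus \(\varepsilon_t\le2N\|z_t-\zeta\|_{t,p}\) at these points, and Lemma 2 completes the proof. ∎

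**Proof of the Theorem.** In steps 1–4, \(g\) is Lipschitz on \(Y\) with constant \(L\). Then \(g_t(h,\cdot)\) has the same Lipschitz constant. Subsequences will be extracted for countably many purposes, so a diagonal subsequence serves them all.

**1. Parametrization of \(\Gamma\) and proof of (a).** It suffices to consider \(x\) in the interior of a closed ball \(B\) contained in the domain of \(F\). The function \(f\) is a supremum of functions \(\langle y^*,F\rangle-g^*(y^*)\) with \(\|y^*\|\le L\). Hence, for large \(\rho\), the function
\[
f_0=f+\tfrac\rho2|\cdot|^2\ \text{ on }B,\qquad f_0=+\infty\ \text{ elsewhere},
\]
is strongly convex with modulus \(1\). Its conjugate \(\varphi\) satisfies the assumptions above.

Since \(\partial f_0(x)=A^*\partial g(y)+\rho x\) in the interior of \(B\), the corresponding part of \(\Gamma\) is the image of the open set \(P=\{p:x(p)\in\operatorname{int}B\}\) under the Lipschitz map
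\[
p\mapsto(x,x^*)=\big(x(p),\,p-\rho x(p)\big).
\]
We may therefore discard Lebesgue null sets of \(p\). Fix \(p\in P\) at which \(H=H(p)\) exists. Conjugacy gives
\[
\Delta(d):=f_0(x+d)-f_0(x)-\langle p,d\rangle=\sup_b\big[\langle b,d\rangle-D(p+b,p)\big], \tag{3.6}
\]
and the supremum is attained at \(b\) when \(x(p+b)=x+d\).

We have \(t^{-2}D(p+ta,p)\to\frac12\langle a,Ha\rangle\) locally uniformly in \(a\). Taking \(b=ta\) in (3.6), we see that the lower limit of \(t^{-2}\Delta(th')\) as \(t\to+0\), \(h'\to h\) is at least
\[
\sup_a\big[\langle a,h\rangle-\tfrac12\langle a,Ha\rangle\big].
\]
This supremum is \(+\infty\) off \(\operatorname{Im}H\). For \(h=Ha\) the bound is achieved along
\[
h_t=t^{-1}\big[x(p+ta_t)-x\big]\to h,\qquad\text{for any }a_t\to a. \tag{3.7}
\]
Thus \(f\) is twice epi-differentiable, \(W=\operatorname{Im}H\), and
\[
f''(h)=\lim_{t\to+0}t^{-2}\big[f(x+th_t)-f(x)-t\langle x^*,h_t\rangle\big]=\tfrac12\langle a,Ha\rangle-\tfrac\rho2|h|^2. \tag{3.8}
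\]

The cone \(K\) is the normal cone at \(p\) to \(\partial f_0(x)=\{D(\cdot,p)=0\}\). If \(D(p+b,p)=0\), then \(Hb=0\); hence \(W\subset K\).

Suppose \(p\in B_R\) is on the relative boundary of \(\partial f_0(x)\). Then some \(b\) with \(|b|\le1\) has \(D(p+b,p)=0\) and \(D(p-b/N,p)>0\) for all \(N\). For each \(N\), such a point belongs to \(E_{t,N}\) for all small \(t\). By Lemma 2 and Fatou's lemma, these points form a null set. At all other points \(K\) is a subspace. This proves (a).

If \(h\notin W\), the last assertion of (c) follows from \(f''(h)=+\infty\), Taylor's formula and the Lipschitz property of \(g\).

**2. A lower estimate.** For \(\xi\in Y\) consider
\[
\gamma(p;\xi)=g'(F(x(p));\xi),\qquad\omega(p;\xi)=\max_{y^*\in\Omega(p)}\langle y^*,\xi\rangle,
\]
where \(\Omega(p)\) is the multiplier set corresponding to \(p\). These functions are upper semicontinuous in \(p\in P\) and \(L\)-Lipschitz in \(\xi\). Since \(Y\) is separable, at almost every \(p\) they are approximately continuous for all \(\xi\) simultaneously.

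Fix such a \(p\), and take \(h=Ha\) and \(\xi\in Y\). By approximate continuity, there are \(a_t\to a\) with \(\omega(p+ta_t;\xi)\to\omega(p;\xi)\). Let \(y_t^*\in\Omega(p+ta_t)\) attain the maximum, and define \(h_t\) by (3.7). Then \(A^*y_t^*-x^*=O(t)\). The subgradient inequality at \(F(x+th_t)\) gives
\[
\begin{aligned}
g\big(y+tAh+t^2(w(h)+\xi)\big)&\ge f(x+th_t)+\langle y_t^*,\,tA(h-h_t)+t^2\xi\rangle+o(t^2)\\
&=f(x+th_t)+t\langle x^*,h-h_t\rangle+t^2\omega(p;\xi)+o(t^2).
\end{aligned}
\]
By (3.8) and the Lipschitz property,
\[
\liminf_{t\to+0,\ \xi'\to\xi}g_t(h,w(h)+\xi')\ge f''(h)+\langle y^*,\xi\rangle\qquad(h\in W,\ y^*\in\Omega). \tag{3.9}
\]

**3. Proof of (c).** Let \(Y_0\) be a countable dense subset of \(Y\). By the Basic Lemma and continuity of translation in \(L^1_{\rm loc}\), we can choose \(\{t_k\}\) so that, for almost every \(p\in P\),
\[
\varepsilon_{t_k}(p;a)\to0,\qquad\gamma(p+t_ka;\xi)\to\gamma(p;\xi)\qquad(a\in\mathbb Q^n,\ \xi\in Y_0).
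\]
The second relation extends to all \(\xi\in Y\). Fix such a \(p\) and a rational \(a\). Put \(h=Ha\), \(\zeta=\zeta(p;a)\), and
\[
h_k=t_k^{-1}\big[x(p+t_ka)-x\big]=h+t_k\zeta+d_k .
\]
Thus \(d_k=t_k(z_{t_k}-\zeta)\to0\).

With \(y_k=F(x+t_kh_k)\), convexity gives, for fixed \(s>0\) and large \(k\),
\[
\gamma(p+t_ka;\xi)\le t_k^{-2}\big[g(y_k+t_k^2\xi)-g(y_k)\big]\le s^{-1}\big[g(y_k+s\xi)-g(y_k)\big].
\]
The middle term therefore tends to \(g'(y;\xi)\). Together with (3.8), this yields
\[
g_{t_k}(h_k,w(h)+\xi)\to f''(h)+g'(y;\xi). \tag{3.10}
\]

We must remove \(d_k\) from (3.10). For small \(d\), the supremum in (3.6) can be restricted to \(|b|\le R\) for some \(R\ge1\), because \(f_0\) is Lipschitz near \(x\). Shrinking such a \(b\) and using convexity of \(D(\cdot,p)\), we get
\[
|\langle b,t_kd_k\rangle|\le R\,\varepsilon_{t_k}(p;a)\max\{t_k^2,\,D(p+b,p)\}.
\]
Consequently \(\Delta(\lambda t_kd_k)=o(t_k^2)\) for every real \(\lambda\). Since \(d_k\to0\), this is equivalent to
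\[
g_{t_k}(\lambda d_k,0)\to0\qquad(\lambda\in\mathbb R). \tag{3.11}
\]

Let \(d_k'\) be the analogous vectors for \(2a\). They also satisfy (3.11), and \(g_{t_k}(2h+d_k',0)\) is bounded by (3.10) and (2.2). Now
\[
h+\lambda d_k=\tfrac12(2h+d_k')+\tfrac14(-2d_k')+\tfrac14(4\lambda d_k).
\]
Hence, for fixed \(\xi\), the convex functions \(m_k(\lambda)=g_{t_k}(h+\lambda d_k,\xi)\) satisfy \(\limsup_k m_k(\lambda)\le C\), with \(C\) independent of \(\lambda\). They are uniformly bounded below by (2.2). For \(\lambda\ge1\),
\[
|m_k(1)-m_k(0)|\le\lambda^{-1}\big[\max\{m_k(\lambda),m_k(-\lambda)\}-m_k(0)\big],
\]
so \(m_k(1)-m_k(0)\to0\). Combining this with (3.10) and (2.2), we obtain
\[
g_{t_k}(Ha,\xi)\to f''(Ha)+\langle x^*,\zeta(p;a)\rangle+g'\big(y;\xi-w(Ha)-A\zeta(p;a)\big). \tag{3.12}
\]

The left side is finite and convex in \(a\), and the right side is continuous in \(a\). Thus (3.12) extends from \(\mathbb Q^n\) to \(\mathbb R^n\) [15, Theorem 10.8].

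Since \(K\) is a subspace, \(\langle y^*,Ad\rangle=\langle x^*,d\rangle\) for all \(d\in K\) and \(y^*\in\partial g(y)\). Adding an element of \(K\) to \(\zeta\) therefore does not change the right side of (3.12). We take \(z(h)\) to be the projection of \(\zeta(p;H^\dagger h)\) onto \(K^\perp\), where \(H^\dagger\) is the pseudo-inverse. This proves (c).

**4. Proof of (d).** Let \(W=K\) have dimension \(m\), so that \(\dim\partial f_0(x)=n-m\). If \(m=0\), the assertion is just \(g_t(0,\xi)\to g'(y;\xi)\). Let \(m>0\).

By Alberti's theorem [1], the set where the subdifferential of a finite convex function has dimension at least \(n-m\) is covered, up to an \(\mathcal H^m\)-null set, by countably many \(m\)-dimensional \(C^2\)-manifolds. (For \(m=n\) this is trivial.) By the coarea formula, applied to each \(m\)-tuple of components of \(x(\cdot)\), the preimage of the null set meets \(\{\operatorname{rank}H=m\}\) in a Lebesgue null set. We may thus assume that \(x\) lies on one of the manifolds, \(\mathcal M\), and that \(p\) is a density point of \(\{p':x(p')\in\mathcal M\}\).

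Given \(h=Ha\) and \(\xi\), choose \(a_t\to a\) with \(x(p+ta_t)\in\mathcal M\) and \(\gamma(p+ta_t;\xi)\to\gamma(p;\xi)\). It follows that \(W\) is contained in the tangent space of \(\mathcal M\), and hence equals it. Writing \(\mathcal M\) as a graph over \(W\), we have in (3.7)
\[
h_t=u_t+t\tilde z(h)+o(t),\qquad u_t\in W,\quad u_t\to h,
\]
with a quadratic map \(\tilde z\). The argument for (3.10) now works as \(t\to+0\). With (2.2), it shows that \(g_t(u_t,\xi')\) converges, where \(\xi'=w(h)+A\tilde z(h)+\xi\).

Apply this to the vertices of a large simplex in \(W\). The convex functions \(g_t(\cdot,\xi')\) are then uniformly bounded, and hence uniformly Lipschitz, on any bounded subset of \(W\) for small \(t\). So \(u_t\) can be replaced by \(h\). The limit as \(t\to+0\) exists and must equal (2.3).

**5. General \(g\).** For all sufficiently large integers \(L\), the function
\[
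g^L(y')=\inf_{y''}\big[g(y'')+L\|y'-y''\|\big]
\]
is convex and Lipschitz. Apply steps 1–4 to every \(f^L=g^L\circ F\), and take \((x,x^*)\in\Gamma\) outside all the exceptional sets. Fix \(y^*\in\Omega\). For \(L>\|y^*\|\),
\[
g^L(y)=g(y),\qquad\partial g^L(y)=\{\eta^*\in\partial g(y):\|\eta^*\|\le L\}.
\]
The critical subspaces of the \(f^L\) decrease to \(K\), so they equal \(K\) for large \(L\).

We claim that \(f''\) exists and equals \((f^L)''\) for large \(L\). One inequality follows from \(f^L\le f\). For the other, let \(h_t\to h\) realize a finite value of \((f^L)''(h)\). Choose \(y_t\) with
\[
g(y_t)+L\delta_t\le f^L(x+th_t)+t^3,\qquad\delta_t=\|y_t-F(x+th_t)\|.
\]
The subgradient inequality for \(y^*\) gives \((L-\|y^*\|)\delta_t=O(t^2)\) and \(g(y_t)\to g(y)\). By (2.1), there are \(h_t'\to h\) with
\[
f(x+th_t')-t\langle x^*,h_t'\rangle\le g(y_t)+C(1+|x^*|)\delta_t-t\langle x^*,h_t\rangle .
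\]
This proves the claim when \(L\ge C(1+|x^*|)\), and (a) follows. Since \(g\ge g^L\), we also obtain (3.9) and the last assertion of (c).

Let \(h\in W\). Denote the limit (2.3) for \(g^L\) by \(G^L\), and the corresponding vector by \(z^L\). For large \(L\le L'\), evaluate \(G^L\le G^{L'}\) at \(w(h)+Az^{L'}\). This gives \(z^{L'}-z^L\in K\). Both vectors lie in \(K^\perp\), so they coincide. Hence \(G^L\) increases to the function \(G\) given by (2.3).

For every \(\xi_k\to\xi\) we have \(\liminf g_{t_k}(h,\xi_k)\ge\sup_LG^L(\xi)=G(\xi)\). Conversely, suppose \(G(\xi)<\infty\). The definition of \(g^L\) provides \(\xi_k^L\) with
\[
g_{t_k}(h,\xi_k^L)+L\|\xi_k^L-\xi\|\le G(\xi)+o(1).
\]
By (2.2), \(\limsup_k\|\xi_k^L-\xi\|=O(1/L)\). A diagonal choice gives \(\xi_k\to\xi\) with \(g_{t_k}(h,\xi_k)\to G(\xi)\). This proves the epi-convergence in (c), and the same argument proves (d). If \(g\) is continuous at \(y\), it coincides with \(g^L\) near \(y\) for large \(L\), and the convergence is pointwise.

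**6. Proof of (b).** For \(y^*\in\Omega\),
\[
\sigma(y^*;Ah)=\inf_\xi\Big[\liminf_{t\to+0,\ \xi'\to\xi}g_t(h,\xi')-\langle y^*,\xi\rangle\Big].
\]
If \(h\notin W\), this is \(+\infty\) by (c). If \(h\in W\), it is at least \(f''(h)-\langle y^*,w(h)\rangle\) by (3.9). Taking \(\xi=w(h)+Az(h)\) in (c) gives the opposite inequality. ∎

**Remark 1.** By (3.8), \(f''\) is degenerate on \(W\) only if \(\det(I-\rho H(p))=0\). By the area formula, the Lipschitz map \(p\mapsto x^*=p-\rho x(p)\) sends the set of such \(p\) to a null set. Only countably many balls and values of \(L\) occur. This gives the nondegeneracy used in Corollary 2.

## 4. AN APPLICATION: THE MAX-FUNCTION

Consider
\[
f(x)=\max_{q\in Q}f(q,x),\qquad x\in\mathbb R^n,
\]
where \(Q\) is a compact metric space and \(f(q,x)\), \(f_x(q,x)\), \(f_{xx}(q,x)\) are jointly continuous. We take \(Y=C(Q)\), \(F(x)=f(\cdot,x)\), and the maximum functional for \(g\). Put
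\[
u(q)=f(q,x)-f(x),\qquad v(q)=f_x(q,x)-x^*,\qquad w(q,h)=\tfrac12f_{xx}(q,x)(h,h),
\]
and \(Q_0=\{q:u(q)=0\}\). Then \(g'(y;\xi)=\max_{Q_0}\xi\), and \(\Omega\) consists of the probability measures \(\mu\) on \(Q_0\) with \(\int v\,d\mu=0\).

Kawasaki's envelope term [11, 12] is defined for \(q\in Q_0\) by
\[
e(q,h)=\limsup_{q'\to q,\ q'\notin Q_0}\frac{\big((v(q')h)^+\big)^2}{-4u(q')},
\]
with \(e=0\) in the interior of \(Q_0\). If \(v(\cdot)h=0\) on \(Q_0\), which is the case when \(h\in K\) and \(K\) is a subspace, then
\[
e(q,h)=\limsup_{t\to+0,\ q'\to q}\big[t^{-2}u(q')+t^{-1}v(q')h\big]. \tag{4.1}
\]
Indeed, the bracket vanishes on \(Q_0\) and elsewhere does not exceed the quotient defining \(e\). When that quotient is positive, equality holds for \(t=-2u(q')/(v(q')h)\). This value of \(t\) tends to zero if \(q'\to q\) and the quotient stays away from zero.

Theorem 3 of [10] asserts that, for \(h\in K\),
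\[
f''(h)=\max_{\mu\in\Omega}\int\big[e(q,h)+w(q,h)\big]\,d\mu, \tag{4.2}
\]
provided that \(Q\) is locally connected and the positive upper limits defining \(e\) are limits. The right side is read as \(+\infty\) if \(e(\cdot,h)\) is infinite anywhere on \(Q_0\).

**Remark 2.** The example in Section 2 satisfies these hypotheses, yet the right side of (4.2) is \(1/4\) there and \(f''_-=0\). Thus Theorem 3 of [10] needs an additional assumption, as does Theorem 5(c), which is derived from it. We use neither result.

Given the sequence \(\{t_k\}\) of Theorem 1, define
\[
\hat e(q,h)=\limsup_{k\to\infty,\ q'\to q}\big[t_k^{-2}u(q')+t_k^{-1}v(q')h\big].
\]

**THEOREM 2.** *For almost every \((x,x^*)\in\Gamma\) and every \(h\in W\),*
\[
\hat e(q,h)+w(q,h)+v(q)z(h)=f''(h)\qquad\text{for all }q\in Q_0. \tag{4.3}
\]
*Thus \(\hat e\) is continuous in \(q\in Q_0\) and quadratic in \(h\in W\), and*
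\[
f''(h)=\int\big[\hat e(q,h)+w(q,h)\big]\,d\mu\qquad\text{for every }\mu\in\Omega .
\]
*If \(h\in K\setminus W\), then \(\hat e(q,h)=+\infty\) for some \(q\in Q_0\). If \(W=K\), then \(\hat e\) can be replaced by \(e\), so that (4.2) holds for all \(h\in K\).*

**Proof.** The bracket in the definition of \(\hat e\) tends to \(-\infty\) locally uniformly off \(Q_0\). By compactness,
\[
\limsup_k g_{t_k}(h,\xi)=\max_{q\in Q_0}\big[\hat e(q,h)+\xi(q)\big].
\]
For \(h\in K\setminus W\) the left side is \(+\infty\). For \(h\in W\), by (2.3), it equals
\[
\max_{q\in Q_0}\big[f''(h)-w(q,h)-v(q)z(h)+\xi(q)\big].
\]
Take \(\xi=-N\operatorname{dist}(\cdot,q)\) and let \(N\to\infty\). Since \(\hat e(\cdot,h)\) is upper semicontinuous, we get (4.3). Integration gives the formula for \(f''\). The last assertion follows in the same way from Theorem 1(d) and (4.1). ∎

Our last result shows that the hypothesis \(W=K\) cannot be dropped, either here or in Theorem 1(d).

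**THEOREM 3.** *There are a max-function on \(\mathbb R^2\), with \(Q\) a disc, and a set of vectors \(x^*\) of positive Lebesgue measure, each of which admits an \(x\) with \((x,x^*)\in\Gamma\) such that:*

(i) *\(f\) is twice epi-differentiable there, \(W\) is a line, and \(f''(h)<0\) for \(h\in W\setminus\{0\}\);*

(ii) *for every \(h\in K\setminus\{0\}\), \(e(q,h)=+\infty\) at some \(q\in Q_0\).*

*Thus the right side of (4.2) is \(+\infty\) in every nonzero critical direction, although \(x\) is not a local minimizer of \(f-\langle x^*,\cdot\rangle\).*

**Proof.** We construct a random sequence of matrices and realize it by the Hessians of convex functions. The realization uses the standard lamination procedure; compare [5].

**1. The matrices.** Write a positive definite form as
\[
\langle b,H_jb\rangle=\alpha_j(b_1+\theta_jb_2)^2+\lambda_jb_2^2,\qquad\nu_j=\sqrt{\lambda_j/\alpha_j}.
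\]
Start with \(H_{j_0}=I\), where \(j_0\) is large. Put \(\delta_j=j^{-3/4}\) and
\[
\ell_j(b)=\delta_j\sqrt{\alpha_j}\,(b_1+\theta_jb_2)+\tfrac12\sqrt{\lambda_j}\,b_2,\qquad H_{j+1}=H_j+s_j\,\ell_j\otimes\ell_j .
\]
The \(s_j\) are independent, with \(s_j=j\) with probability \(1/(j+1)\) and \(s_j=-1\) otherwise. Their mean is zero. With \(\beta_j=1+s_j\delta_j^2\), completing the square gives
\[
\alpha_{j+1}=\beta_j\alpha_j,\qquad\theta_{j+1}-\theta_j=\frac{s_j\delta_j}{2\beta_j}\,\nu_j,\qquad\lambda_{j+1}=\Big(1+\frac{s_j}{4\beta_j}\Big)\lambda_j .
\]
All the matrices are positive definite. For large \(j_0\), the expectations conditional on the choices before step \(j\) satisfy
\[
\mathbb E_j\nu_{j+1}\le0.9\,\nu_j,\qquad\mathbb E_j|\theta_{j+1}-\theta_j|\le2\delta_j\nu_j .
\]
Also \(\sum\mathbb E|s_j|\delta_j^2<\infty\). Hence, almost surely, \(\alpha_j\to\alpha\in(0,\infty)\), \(\theta_j\to\theta\) and \(j\lambda_j\to0\). The limit of \(H_j\) has rank one, and its image is spanned by \((1,\theta)\). Moreover,
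\[
\mathbb E_j|\theta-\theta_j|\le20\,\delta_j\nu_j. \tag{4.4}
\]

If \(s_j=j\), then \(|\theta_{j+1}-\theta_j|\ge j^{1/4}\nu_j/4\) and \(\nu_{j+1}\le\sqrt j\,\nu_j\). By (4.4) and Markov's inequality,
\[
\mathbb P\{s_j=j,\ |\theta-\theta_{j+1}|>\nu_j\}\le20j^{-5/4}.
\]
By the Borel–Cantelli lemmas, almost surely this event occurs finitely often, while \(s_j=j\) occurs infinitely often. Therefore
\[
\limsup_j\,(\theta-\theta_j)^2/\lambda_j=+\infty\quad\text{almost surely}. \tag{4.5}
\]

The traces of \(H_j+j\,\ell_j\otimes\ell_j\) are almost surely bounded. Choose \(\Lambda\) so that they never exceed \(\Lambda\) with probability at least \(1/2\). Call a finite history of choices *admissible* if it has not violated this bound.

**2. The function.** Start with \(\varphi_{j_0}(p)=|p|^2/2\) and \(O_{j_0}=(0,1)^2\). At stage \(j\), the set \(O_j\) will be a finite union of disjoint open squares. Each square carries a history, and \(\nabla^2\varphi_j\) equals the corresponding \(H_j\) on it.

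Let \(\eta_j\) be a \(1\)-periodic \(C^{1,1}\)-function whose second derivative equals \(j\) on an interval of length \(1/(j+1)\) and \(-1\) on the rest of the period. On each square with an admissible history, add to \(\varphi_j\) the function
\[
N^{-2}\chi(p)\,\eta_j(N\ell_j(p)).
\]
Here \(0\le\chi\le1\) is a smooth cutoff, compactly supported in the square and equal to \(1\) on almost all of its area. Call the result \(\varphi_{j+1}\). Its Hessian on the square is within \(O(1/N)\) of the segment joining the two possible values of \(H_{j+1}\). For large \(N\), it is therefore positive definite, with trace at most \(\Lambda+1\).

Where \(\chi=1\), the Hessian takes exactly those two values on alternating strips. Form \(O_{j+1}\) from finitely many squares in these strips. We can arrange that the fraction of each old square assigned to each value lies between \(1-2^{-j}\) and \(1\) times the probability of that value.

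The cutoffs are chosen before \(N\). Let \(0<r_j\le1/j\) be smaller than the distances from their supports to the boundaries of their squares. Let \(c_j>0\) be the least eigenvalue among the finitely many possible \(H_j\). By increasing \(N\), we also require
\[
\|\varphi_{j+1}-\varphi_j\|_{C^1}\le2^{-j}\min_{j_0\le i\le j}c_ir_i^2. \tag{4.6}
\]

The limit \(\varphi\) is convex, belongs to \(C^{1,1}\), and equals \(|p|^2/2\) outside the unit square. The set \(Z=\bigcap O_j\) has measure at least \(\frac12\prod(1-2^{-j})>0\). The distribution of histories over \(Z\) is dominated by their probability law, so the conclusions of step 1 hold for almost every \(p\in Z\). The Hessians of \(\varphi_j\) are uniformly bounded and converge almost everywhere. Hence \(H(p)=\nabla^2\varphi(p)=\lim H_j\) almost everywhere on \(Z\).

Take such a \(p\) and \(h=\pm(1,\theta)\). Choose \(b\) of length \(r_j\), parallel to \((-\theta_j,1)\), with \(\langle b,h\rangle\ge0\). By (4.6), \(D(p+b,p)\le\langle b,H_jb\rangle\). Consequently
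\[
\langle b,h\rangle^2\ge\frac{(\theta-\theta_j)^2}{\lambda_j}\,D(p+b,p). \tag{4.7}
\]

**3. The max-function.** Set
\[
f(q,x)=\langle q,x\rangle-\varphi(q)-\tfrac\rho2|x|^2 .
\]
Take a disc \(Q\) so large that \(f=\varphi^*-\frac\rho2|\cdot|^2\) near \(\nabla\varphi([0,1]^2)\). Choose \(\rho\) so that \(\rho\operatorname{tr}H(p)>1\) on a subset \(Z'\subset Z\) of positive measure. Remove from \(Z'\) the null sets encountered above and in Theorems 1 and 2.

For \(p\in Z'\), put \(x=\nabla\varphi(p)\) and \(x^*=p-\rho x\). The Jacobian of \(p\mapsto x^*\) is \(1-\rho\operatorname{tr}H(p)\ne0\). By the area formula, these \(x^*\) fill a set of positive measure. As in (3.8), \(W=\operatorname{Im}H(p)\) and
\[
f''(h)=\tfrac12\big(1/\operatorname{tr}H(p)-\rho\big)|h|^2\qquad(h\in W).
\]
This proves (i).

Here \(u(q)=-D(q,p)\) and \(v(q)=q-p\). Let \(h\in W\setminus\{0\}\). Since \(h\in K\), a point \(p+b\) with \(\langle b,h\rangle>0\) lies outside \(Q_0\). Thus (4.5) and (4.7) give \(e(p,h)=+\infty\). For \(h\in K\setminus W\), use Theorem 2 and \(e\ge\hat e\). This proves (ii). ∎
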